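# Undecidable and Decidable Extensions of Rule-Bounded Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The bottom-up evaluation of a logic program with function symbols may not terminate. The *rule-bounded* criterion of Calautti, Greco, Molinaro and Trubitsyna guarantees termination by weighting the arguments and selecting, in each relevant rule, one body atom that is always at least as heavy as the head. This atom must be recursive and contain all head variables. We keep that restriction and ask what happens when the atom and the weights are not fixed in advance.

If the atom may depend on the ground instance, we obtain the *instance-bounded* programs. We prove that recognizing them is undecidable, even with one predicate symbol and at most one variable and two body atoms per rule. If, in addition, every finite set of ground instances may have its own weights, we obtain the strictly larger class of *locally-bounded* programs. We prove that these programs still terminate and that recognizing them is decidable. Their recognition is NEXPTIME-complete when every rule has at most one variable, and polynomial for linear programs.

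**Keywords:** answer set programming, function symbols, bottom-up evaluation, termination criteria, linear constraints

## 1 Introduction

Function symbols let answer set programs manipulate lists, trees and numbers directly. They can also make the bottom-up evaluation run forever, and no algorithm can tell in general whether it will. This has motivated a search for *termination criteria*, that is, decidable conditions that guarantee a finite evaluation. Examples are the classes of *finite domain* (Calimeri et al. 2008), *argument-restricted* (Lierler and Lifschitz 2009) and *bounded* programs (Greco et al. 2013).

The *rule-bounded* criterion (Calautti et al. 2016) measures an atom by a weighted sum of the sizes of its arguments. In each relevant rule it selects one body atom, which must be at least as heavy as the head in all ground instances. Its correctness proof needs less, namely that every ground instance has *some* such atom. The following example shows the difference.

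**Example 1.** Let $\mathcal P_1$ consist of the rule

```
p(g(X,Y),X,Y) ← p(g(X,X),X,Y), p(g(Y,Y),X,Y).
```

The first body atom bounds the head when `X` is the larger term, and the second does when `Y` is. Neither does so in all instances. □

The weights are also fixed in advance, and this excludes programs that copy their input.

**Example 2.** The program $\mathcal P_2$ collects the non-empty suffixes of a list.

```
suf(L,[]) ← input(L).
suf(L,[[X|L]|S]) ← suf([X|L],S).
```

Each step removes one element from the first argument and adds a whole list to the second, so no weights work for all instances. For any *finite* set of instances, however, it suffices to give the first argument a large enough weight. □

The two examples suggest reordering the quantifiers in the criterion. Let $\alpha$ range over weights, $r$ over relevant rules, $B$ over the eligible body atoms of $r$, and $x$ over the sizes of the variables of $r$. The statement "$B$ is at least as heavy as the head of $r$" can be quantified in three ways:

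| Class | Quantifiers | Recognition |
|---|---|---|
| rule-bounded | $\exists\alpha\ \forall r\ \exists B\ \forall x$ | in NP (Calautti et al. 2016) |
| instance-bounded | $\exists\alpha\ \forall r\ \forall x\ \exists B$ | undecidable (Theorem 3) |
| locally-bounded | $\forall T\ \exists\alpha\ \forall r\ \forall x\le T\ \exists B$ | decidable (Theorem 4) |

Are the last two conditions termination criteria? To our knowledge, this has not been asked before.

**Contribution.** We show that each class strictly contains the previous one and that all three guarantee termination. The first relaxation destroys decidability, because the choice between two atoms can express integrality and multiplication. The second restores it. Thus no algorithm recognizes the instance-bounded programs, yet there is a termination criterion that accepts all of them.

We also show that recognizing locally-bounded programs is NEXPTIME-complete when every rule has at most one variable, and is in PTIME for linear programs. For unrestricted programs we prove decidability but give no complexity upper bound.

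**Organization.** Section 2 fixes notation and Section 3 defines the new classes. Section 4 proves their correctness and compares them. Section 5 treats decidability and Section 6 complexity. Sections 7 and 8 discuss related work and open problems.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The notions in this section are those of Calautti et al. (2016).

**Programs.** Programs are finite, positive, normal and range restricted, the last meaning that every variable of a rule occurs in its body. Atoms are renamed apart before unification. A program $\mathcal P$ is *terminating* if the minimal model of $\mathcal P\cup D$ is finite for every finite set $D$ of ground facts. Criteria for such programs extend to disjunction and negation by splitting heads and deleting negative literals.

**Firing graph.** The *firing graph* has the rules as nodes. It has an edge from $r$ to $r'$ if $head(r)$ unifies with a body atom of $r'$. A strongly connected component (SCC) is *non-trivial* if it contains an edge.

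The set $rbody(r)$ consists of the body atoms of $r$ that unify with the head of a rule in the SCC of $r$. Those among them that contain all variables of $head(r)$ form the set $srbody(r)$. A rule is *relevant* if some head variable does not occur in $body(r)\setminus rbody(r)$. A program is *linear* if $|rbody(r)|\le1$ for all its rules.

**Sizes.** The size of a logical variable $X$ is an integer variable $x$, and
$$size(f(t_1,\dots,t_n))=n+\sum_{i=1}^n size(t_i).$$
The size of an atom is the vector of the sizes of its arguments. Over a finite signature, there are finitely many ground atoms of each size.

## 3 Instance-bounded and Locally-bounded Programs

We first describe the constraints that all three classes are built on.

**Definition 1 (Systems).** A *clause* over $k$ weights is an expression
$$\alpha\cdot v_1(x)\ge0\ \vee\ \dots\ \vee\ \alpha\cdot v_s(x)\ge0,$$
where $s\ge0$, $x=(x_1,\dots,x_m)$ with $m\ge1$, and each $v_j:\mathbb R^m\to\mathbb R^k$ is an affine map with integer coefficients. An *instance* of the clause is obtained by fixing $x\in\mathbb N_0^m$. A *system* is a finite set of clauses over the same weights.

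A vector $\alpha\in\mathbb N^k$ is a *solution* of a system if it satisfies all instances. It is a *$T$-solution* if it satisfies those with $x\in\{0,\dots,T\}^m$. A system is *locally solvable* if it has a $T$-solution for every $T\in\mathbb N$. □

Let $\mathcal C$ be a non-trivial SCC, and let $k$ be the sum of the arities of the predicates in its rule heads. Divide the $k$ coordinates into one block per predicate. For an atom $A$ with one of these predicates, let $\sigma(A)$ be the $k$-vector with $size(A)$ in the block of that predicate and zeros elsewhere. The system $\Sigma(\mathcal C)$ contains, for every relevant $r\in\mathcal C$, the clause
$$\bigvee_{B\in srbody(r)}\alpha\cdot\big(\sigma(B)-\sigma(head(r))\big)\ge0 .$$

In this notation, $\mathcal C$ is *rule-bounded* if one can keep a single disjunct of each clause so that the resulting system has a solution.

**Definition 2 (Instance-bounded and locally-bounded programs).** A non-trivial SCC $\mathcal C$ is *instance-bounded* if $\Sigma(\mathcal C)$ has a solution, and *locally-bounded* if $\Sigma(\mathcal C)$ is locally solvable. A program is rule-, instance- or locally-bounded if all its non-trivial SCCs are. □

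**Example 3.** The system of $\mathcal P_1$ has the single clause
$$\alpha_1(x-y)\ge0\ \vee\ \alpha_1(y-x)\ge0 .$$
Every $\alpha\in\mathbb N^3$ is a solution, but neither disjunct alone has one.

The list constructor is binary, so the system of $\mathcal P_2$ has the single clause
$$\alpha_1(2+x)-\alpha_2(4+x+l)\ge0 .$$
It has no solution, since $l$ is unbounded, but $(T+2,1)$ is a $T$-solution. □

For finitely many instances, real weights are no more powerful than integer ones.

**Lemma 1.** *If a vector of positive reals satisfies a finite set of instances, then so does a vector in $\mathbb N^k$.*

*Proof.* Scale the vector so that its entries are at least 1, and keep one true disjunct of each instance. Together with the inequalities $\alpha_i\ge1$, these disjuncts define a non-empty rational polyhedron. Take a rational point of it and clear denominators. ∎

## 4 Correctness and expressiveness

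In a locally-bounded program, no single weighted size need bound the derived atoms. We therefore compare atoms in the limit of the weights.

**Theorem 1.** *Every locally-bounded program is terminating.*

*Proof.* Let $\mathcal P$ be locally-bounded, and suppose that the minimal model $M$ of $\mathcal P\cup D$ is infinite for some finite $D$. For each $A\in M\setminus D$, fix a rule $r_A$ and a ground instance of it that derives $A$ from atoms obtained at earlier stages of the evaluation.

For an SCC $\mathcal C$, let $M_{\mathcal C}=\{A\in M\setminus D\mid r_A\in\mathcal C\}$. Let $\mathcal C$ be the first SCC, in a topological order, for which $M_{\mathcal C}$ is infinite. The union $F$ of $D$ and the sets $M_{\mathcal C'}$ for earlier $\mathcal C'$ is finite.

Let $A\in M_{\mathcal C}$, and let $B'$ be the instance of an atom $B\in body(r_A)$ used to derive $A$. If $B'\notin D$, then $head(r_{B'})$ unifies with $B$. Hence $B'\in F\cup M_{\mathcal C}$, and $B'\in F$ if $B\notin rbody(r_A)$. So, when $r_A$ is not relevant, $A$ is determined by $r_A$ and a tuple of atoms from $F$. The set $F'$ of all such $A$ is therefore finite. It follows that $\mathcal C$ contains a relevant rule. This rule has a non-empty $rbody$, so $\mathcal C$ is non-trivial.

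Choose a $T$-solution $\alpha_T$ of $\Sigma(\mathcal C)$ for every $T$. By diagonalization, pass to a subsequence along which the sign of $\alpha_T\cdot v$ is eventually constant for every $v\in\mathbb Z^k$. Write $u\succeq v$ if eventually $\alpha_T\cdot u\ge\alpha_T\cdot v$. This relation is transitive.

Let $A\in M_{\mathcal C}\setminus F'$. The ground rule deriving $A$ determines an instance of the clause of $r_A$, and $\alpha_T$ satisfies it for all large $T$. Some disjunct then holds infinitely often, and hence eventually. So there is $B\in srbody(r_A)$ whose instance $B'$ satisfies $\sigma(B')\succeq\sigma(A)$. Choose one such $B'$ as the *parent* of $A$.

Parents are obtained at earlier stages, so every chain of parents ends in $F\cup F'$. Since $B$ contains all head variables, $A$ is determined by $r_A$, $B$ and $B'$. Thus every atom has finitely many children. By König's lemma, there is an infinite sequence $A_1,A_2,\dots$ of distinct atoms of $M_{\mathcal C}$ with
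$$\sigma(A_1)\succeq\sigma(A_2)\succeq\cdots.$$

Only finitely many atoms share a value of $\sigma$, so we may pass to a subsequence in which these values are distinct. By Dickson's lemma, there are $i<j$ with $\sigma(A_i)\le\sigma(A_j)$ componentwise. The weights are positive, so $\alpha_T\cdot\sigma(A_i)<\alpha_T\cdot\sigma(A_j)$ for all $T$. This contradicts $\sigma(A_i)\succeq\sigma(A_j)$. ∎

**Theorem 2 (Expressivity).** *The rule-bounded programs are strictly contained in the instance-bounded programs, which are strictly contained in the locally-bounded programs.*

*Proof.* The inclusions follow from the definitions, and Example 3 shows that they are strict. ∎

Letting the weights vary requires care, as the next two examples show. The first explains why the bounding atom must contain all head variables.

**Example 4.** Consider the program

```
p(f(X)) ← p(X), q(f(Y)).
q(Y) ← q(Y), p(X).
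```

Give weight $1$ to `p` and $T+1$ to `q`. In both rules the `q`-atom bounds the head whenever $x\le T$. Nevertheless, the facts `p(a)` and `q(f(a))` yield an infinite model. □

The second example explains why one vector must serve all instances of a finite set together. Calautti et al. (2016) also propose a *cycle-bounded* criterion. There, every cyclic path of relevant rules that repeats no edge may choose its own weights, under which the last head must be no heavier than the first body atom.

**Example 5.** Consider the linear program

```
r1:  q(X,Y) ← p(X,Y).
r2:  s(X,Y) ← q(X,Y).
r3:  p(f(f(X)),Y) ← s(X,f(Y)).
r4:  p(X,f(f(Y))) ← s(f(X),Y).
```

A cyclic path that repeats no edge uses $\langle r_1,r_2\rangle$ exactly once, so it is a rotation of $r_1r_2r_3$ or of $r_1r_2r_4$. The size equations along these paths are satisfiable. The first path changes the argument sizes by $(2,-1)$ and admits the weights $(1,2)$. The second changes them by $(-1,2)$ and admits $(2,1)$. Hence the program is cycle-bounded.

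However, alternating the two cycles from `p(a,f(a))` derives $\mathtt p(\mathtt f^n(\mathtt a),\mathtt f^{n+1}(\mathtt a))$ for every $n$. So the soundness theorem for cycle-bounded programs (Theorem 5 of that paper) fails as stated. Its soundness theorem for rule-bounded programs is unaffected. □

## 5 Decidability

### 5.1 Instance-bounded programs

We first show that every system with one or two disjuncts per clause comes from a program.

**Lemma 2.** *Let $\Sigma$ be a non-empty system over $k\ge1$ weights whose clauses have one or two disjuncts and at most $m$ variables. One can construct a program whose firing graph is a single non-trivial SCC with system $\Sigma$. It has one predicate symbol, of arity $k$, and at most $m$ variables and two body atoms per rule. The construction is polynomial if coefficients are written in unary.*

*Proof.* We use a constant $\mathtt a$, a unary symbol $\mathtt f$ and a binary symbol $\mathtt g$.

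Consider an expression $c+\sum_h a_hx_h$ with integer coefficients such that all $a_h\ge1$ and $c\ge2N$, where $N=\sum_ha_h$. It is the size of a term containing every $X_h$. Indeed, combine $a_h$ copies of each $X_h$ using $N-1$ occurrences of $\mathtt g$, and then apply $\mathtt f$ exactly $c-2(N-1)$ times.

Given a clause, let $b$ bound the absolute values of its coefficients, including the constant terms. Put
$$e(x)=(b+1)\sum_hx_h+2m(2b+1)+b .$$
The expression $e(x)$ has the form above, and so has its sum with any coordinate $v_j(x)[i]$. Write a rule whose head arguments all have size $e(x)$, and in which the $i$-th argument of the $j$-th body atom has size $e(x)+v_j(x)[i]$. Call these the *main* rules.

Let $A^\circ$ be the atom $A$ with all variables replaced by $\mathtt a$. For every body atom $B$ of a main rule and every head $H$ of a main rule, add $B^\circ\leftarrow H^\circ$. These rules make the firing graph strongly connected. They are ground, and so are not relevant. Every main rule $r$ now satisfies $srbody(r)=body(r)$, is relevant, and yields the clause from which it was built. ∎

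An *arithmetic system* $\mathcal E$ is a finite set of equations of the forms
$$y_i=c,\qquad y_i+y_j=y_l,\qquad y_iy_j=y_l,$$
where $c\in\mathbb N$ is written in unary and the unknowns $y_1,\dots,y_n$ range over $\mathbb N$.

We associate with $\mathcal E$ a system $\Sigma_{\mathcal E}$ over the weights $u,w_1,\dots,w_n$, whose clauses have the single variable $z$. In the clauses, $y_i$ abbreviates $w_i/u$. After multiplication by $u$, every inequality below has the form required by Definition 1.

Each equation $y_i=c$ or $y_i+y_j=y_l$ contributes its two inequalities, as separate clauses. Each unknown $y_i$ contributes
$$z\le y_i-1\ \vee\ z\ge y_i. \tag{1}$$
Each equation $y_iy_j=y_l$ contributes the two clauses
$$z\le y_i-1\ \vee\ z\,y_j\ge y_l,\qquad\qquad z\ge y_i+1\ \vee\ z\,y_j\le y_l. \tag{2}$$

Intuitively, (1) says that no integer lies strictly between $y_i-1$ and $y_i$, so that $y_i$ is an integer. The clauses (2) then use $z$ as a copy of $y_i$, which can be multiplied by another weight.

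**Lemma 3.**

*(a) If $(y_1,\dots,y_n)$ solves $\mathcal E$, then $(1,y_1,\dots,y_n)$ is a solution of $\Sigma_{\mathcal E}$.*

*(b) If positive reals $u,w_1,\dots,w_n$ satisfy all instances with $z\le T$, and every ratio $y_i=w_i/u$ is at most $T$, then these ratios are positive integers that solve $\mathcal E$.*

*Proof.* (a) The linear clauses hold, and (1) holds because $z$ and $y_i$ are integers. For (2), if $z>y_i-1$ then $z\ge y_i$, and so $zy_j\ge y_l$. If $z<y_i+1$ then $z\le y_i$, and so $zy_j\le y_l$.

(b) At $z=\lfloor y_i\rfloor$, the first disjunct of (1) is false. Hence $\lfloor y_i\rfloor\ge y_i$, and $y_i$ is an integer. At $z=y_i$, the first disjuncts of both clauses (2) are false, so $y_iy_j=y_l$. The linear equations hold by construction. ∎

**Theorem 3.** *Checking whether a program is instance-bounded is r.e.-complete, and hence undecidable. This holds even with a single predicate symbol of a suitable fixed arity, and at most one variable and two body atoms per rule.*

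*Proof.* For a given $\alpha$, being a solution is a sentence of Presburger arithmetic. So the problem is recursively enumerable.

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), every r.e. subset of $\mathbb N$ is the set of values of $y_1$ in the positive integer solutions of some polynomial equation. Take such an equation for an r.e.-complete set. Rearrange it so that both sides are nonzero polynomials with positive coefficients, and name the intermediate results. This gives a fixed arithmetic system $\mathcal E$ for which solvability of $\mathcal E\cup\{y_1=c\}$, with input $c$, is r.e.-complete. Now apply Lemmas 3 and 2. The number of weights does not depend on $c$. ∎

By Lemma 3(b), the problem remains undecidable if real weights are allowed.

### 5.2 Locally-bounded programs

The reduction above does not apply to local solvability, because a $T$-solution can evade (1) and (2) by using very large ratios. In fact the situation is reversed: it is now *failure* that has an obvious finite witness, namely a bound $T$ with no $T$-solution. We show that success has a finite witness too.

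The first step replaces the infinite family of $T$-solutions by finitely many real vectors.

**Definition 3 (Certificates).** Let $\Gamma=(\gamma_1,\dots,\gamma_d)$ be a sequence of vectors in $\mathbb R^k$. A vector $v\in\mathbb Z^k$ is *$\Gamma$-negative* if the sequence $\gamma_1\cdot v,\dots,\gamma_d\cdot v$ has a nonzero entry and its first nonzero entry is negative. We call $\Gamma$ a *certificate* for a system if

1. $-e_i$ is $\Gamma$-negative for every unit coordinate vector $e_i$, and
2. no instance of a clause has all of $v_1(x),\dots,v_s(x)$ $\Gamma$-negative. □

The next lemma adapts the classical representation of term orders by real matrices (Robbiano 1985).

**Lemma 4.** *A system is locally solvable iff it has a certificate.*

*Proof.* ($\Leftarrow$) Put $\alpha=\gamma_1+\varepsilon\gamma_2+\dots+\varepsilon^{d-1}\gamma_d$. For a fixed $v$ and all small enough $\varepsilon>0$, we have $\alpha\cdot v<0$ iff $v$ is $\Gamma$-negative. Given $T$, choose $\varepsilon$ small enough for the finitely many vectors $-e_i$ and $v_j(x)$ with $x\in\{0,\dots,T\}^m$. Then $\alpha$ is positive and satisfies these instances, and Lemma 1 gives a $T$-solution.

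($\Rightarrow$) Take a sequence of $T$-solutions $\alpha_T$, and let $V_0=\mathbb R^k$. Given $V_{i-1}$, let $\pi_T$ be the orthogonal projection of $\alpha_T$ onto it. If $\pi_T=0$ infinitely often, keep only these $T$ and stop with $d=i-1$. Otherwise pass to a subsequence along which $\pi_T/\|\pi_T\|$ converges to some $\gamma_i\in V_{i-1}$, and put
$$V_i=\{v\in V_{i-1}\mid\gamma_i\cdot v=0\}.$$
The dimension drops at each step, so the process stops.

If $v\in V_{i-1}\setminus V_i$, then $\alpha_T\cdot v$ eventually has the sign of $\gamma_i\cdot v$. If $v\in V_d$, then $\alpha_T\cdot v=0$. Hence $v$ is $\Gamma$-negative iff eventually $\alpha_T\cdot v<0$. Both conditions of Definition 3 follow. ∎

Real certificates cannot be enumerated, and rational ones do not suffice.

**Example 6.** Consider the following clauses over the weights $(u,w)$:
$$wx\ge uy\ \vee\ wy\ge2ux,\qquad\qquad wx\le uy\ \vee\ wy\le2ux .$$
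The single vector $(1,\sqrt2)$ is a certificate. Conversely, the first nonzero vector $(u,w)$ of any certificate is non-negative and satisfies all instances. If $w^2\ne2u^2$, then a positive ratio $y/x$ strictly between $w/u$ and $2u/w$ violates one of the clauses, where a zero denominator is read as infinity. So no certificate is rational. □

We shall prove that algebraic certificates always suffice. For this we first give condition 2 a finite witness, by branching on lattice hyperplanes as in Lenstra (1983).

We use the *flatness theorem* (see Kannan and Lovász 1988). It states that for every $e\ge1$ there is a number $\omega_e$ with the following property. Every non-empty bounded open convex set $K\subseteq\mathbb R^e$ without integer points admits $c\in\mathbb Z^e\setminus\{0\}$ such that $|c\cdot(y-y')|\le\omega_e$ for all $y,y'\in K$.

**Lemma 5.** *Let $E\subseteq\mathbb R^m$ be a possibly empty rational affine subspace, and let $Q\subseteq\mathbb R^m$ be open and convex, with $E\cap Q\cap\mathbb Z^m=\emptyset$. Then there is a finite union $U$ of rational polyhedra such that $E\cap\mathbb Z^m\subseteq U$ and $U\cap Q=\emptyset$.*

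*Proof.* We use induction on $e=\dim E$. If $E$ has no integer point, take $U=\emptyset$. If $E\cap Q=\emptyset$, take $U=E$. These two cases cover $e\le0$.

Otherwise, choose an affine bijection $\varphi:\mathbb R^e\to E$ that maps $\mathbb Z^e$ onto $E\cap\mathbb Z^m$. The set $K=\varphi^{-1}(Q)$ is non-empty, open and convex, and has no integer point. Fix an open ball in $K$, with centre $y_0$ and radius $\rho$.

For each integer $R\ge\rho$, apply the flatness theorem to $\{y\in K\mid\|y-y_0\|<R\}$. This set contains the ball, so the resulting vector $c_R$ satisfies $2\rho\|c_R\|\le\omega_e$. Hence the same vector $c$ occurs for infinitely many $R$. It follows that there are integers $a,b$ with $a<c\cdot y<b$ on all of $K$.

For each integer $t$ with $a<t<b$, the induction hypothesis gives a set $U_t$ for the subspace $\varphi(\{c\cdot y=t\})$. Let $U$ be the union of these sets with $\varphi(\{c\cdot y\le a\})$ and $\varphi(\{c\cdot y\ge b\})$. ∎

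Call a subset of $\mathbb R^N$ *definable* if it is first-order definable, without parameters, in the ordered field of reals. By Tarski's theorem, such a set is a Boolean combination of polynomial inequalities with rational coefficients, and sentences of this language are decidable.

When we move a certificate to an algebraic point, we must not create a new tie $\gamma_i\cdot v=0$, because a later vector could break it the wrong way. The following specialization argument avoids all such ties at once.

**Lemma 6.** *Let $S\subseteq\mathbb R^N$ be definable and let $\xi\in S$. There is $\xi'\in S$ with algebraic coordinates such that, for all $q\in\mathbb Q^N$, we have $q\cdot\xi'=0$ iff $q\cdot\xi=0$.*

*Proof.* Add to the definition of $S$ a basis of the rational linear equations satisfied by $\xi$. It then suffices to ensure that $q\cdot\xi\ne0$ implies $q\cdot\xi'\ne0$.

Let $\theta=(\theta_1,\dots,\theta_t)$ be a transcendence basis of $\mathbb Q(\xi)$ over $\mathbb Q$. If $t=0$, take $\xi'=\xi$. Otherwise write $\mathbb Q(\xi)=\mathbb Q(\theta)(\eta)$ by the primitive element theorem. After multiplying $\eta$ by a nonzero element of $\mathbb Q[\theta]$, its minimal polynomial is $G(\theta,Y)$, where $G\in\mathbb Q[Z,Y]$ is monic in $Y$ and $Z=(Z_1,\dots,Z_t)$. Write
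$$\xi_i=F_i(\theta,\eta)/H(\theta),\qquad F_i\in\mathbb Q[Z,Y],\quad H\in\mathbb Q[Z].$$

Let $W$ be the set of all $\theta'\in\mathbb R^t$ such that $H(\theta')\ne0$ and, for some real $\eta'$,
$$G(\theta',\eta')=0\quad\text{and}\quad\big(F_i(\theta',\eta')/H(\theta')\big)_{i\le N}\in S. \tag{3}$$
The set $W$ is definable and contains $\theta$. No nonzero rational polynomial vanishes at $\theta$, so the polynomials defining $W$ have constant signs near $\theta$. Thus $W$ contains a neighbourhood of $\theta$.

For $q\in\mathbb Q^N$, put $F_q=\sum_iq_iF_i$. Let $R_q\in\mathbb Q[Z]$ be the determinant of multiplication by $F_q$ on the free $\mathbb Q[Z]$-module $\mathbb Q[Z,Y]/(G)$. It has three properties.

- Its degree is at most some $\delta$ independent of $q$, since the matrix of this multiplication is linear in $q$.
- It lies in the ideal $(F_q,G)$, by the Cayley–Hamilton theorem.
- It is nonzero if $q\cdot\xi\ne0$, since $R_q(\theta)$ is then the field norm of the nonzero element $F_q(\theta,\eta)$.

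Choose distinct primes $p_1,\dots,p_t>\delta$, and rationals $c_i$ such that the point $\theta'$ with $\theta'_i=c_i+2^{1/p_i}$ lies in $W$. The degrees $p_i$ are pairwise coprime, so $\mathbb Q(\theta')$ has degree $p_1\cdots p_t$. The monomials $\prod_i(\theta_i')^{a_i}$ with $0\le a_i<p_i$ therefore form a basis of it. Hence no nonzero rational polynomial of degree at most $\delta$ vanishes at $\theta'$.

Take $\eta'$ as in (3), and let $\xi'\in S$ be the corresponding point. Since $G$ is monic, $\eta'$ is algebraic, and so are the coordinates of $\xi'$. If $q\cdot\xi\ne0$, then $R_q(\theta')\ne0$. By the second property $F_q(\theta',\eta')\ne0$, which means $q\cdot\xi'\ne0$. ∎

We can now prove the main result.

**Theorem 4.** *Checking whether a program is locally-bounded is decidable.*

*Proof.* It suffices to decide whether a system is locally solvable. For a sequence $\Gamma=(\gamma_1,\dots,\gamma_d)$, put $L_0=\mathbb Q^k$ and
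$$L_i=\{v\in\mathbb Q^k\mid\gamma_1\cdot v=\dots=\gamma_i\cdot v=0\}.$$
An integer vector $v$ is $\Gamma$-negative iff, for some $i$, we have $v\in L_{i-1}$ and $\gamma_i\cdot v<0$.

A *pattern* $\tau$ consists of a clause, with maps $v_1,\dots,v_s$, and indices $i_1,\dots,i_s\in\{1,\dots,d\}$. There are finitely many patterns. For each of them define
$$E_\tau(\Gamma)=\{x\in\mathbb R^m\mid v_j(x)\in\operatorname{span}_{\mathbb R}L_{i_j-1}\text{ for all }j\},$$
$$Q_\tau(\Gamma)=\{x\in\mathbb R^m\mid x_h>-1\text{ for all }h,\ \ \gamma_{i_j}\cdot v_j(x)<0\text{ for all }j\}.$$
The first set is a possibly empty rational affine subspace, which depends on $\Gamma$ only through the spaces $L_i$. The second is open and convex. Condition 2 of Definition 3 says exactly that no set $E_\tau(\Gamma)\cap Q_\tau(\Gamma)$ contains an integer point.

A *witness* is a sequence $\Gamma$ with real algebraic entries that satisfies condition 1, together with finite unions $U_\tau$ of rational polyhedra such that, for all $\tau$,
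$$E_\tau(\Gamma)\cap\mathbb Z^m\subseteq U_\tau\quad\text{and}\quad U_\tau\cap Q_\tau(\Gamma)=\emptyset. \tag{4}$$

*Being a witness is decidable.* Write the entries of $\Gamma$ in a rational basis of a number field containing them. The spaces $L_i$ can then be computed by linear algebra over $\mathbb Q$. The inclusion in (4) is a sentence of Presburger arithmetic. Condition 1 and the disjointness in (4) are decidable by Tarski's theorem.

*A witness exists iff the system is locally solvable.* The sequence in a witness is a certificate, so one direction follows from Lemma 4.

Conversely, suppose that the system is locally solvable. Lemma 4 gives a real certificate $\Gamma$, and Lemma 5 gives sets $U_\tau$ satisfying (4). Let $S$ be the set of all $\Gamma'\in\mathbb R^{dk}$ that satisfy condition 1 and have $U_\tau\cap Q_\tau(\Gamma')=\emptyset$ for all $\tau$. This set is definable and contains $\Gamma$. By Lemma 6, it contains an algebraic $\Gamma'$ whose entries satisfy the same rational linear equations as those of $\Gamma$. Then $\Gamma'$ has the same spaces $L_i$, so $E_\tau(\Gamma')=E_\tau(\Gamma)$. Hence $\Gamma'$ and the sets $U_\tau$ form a witness.

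The algorithm runs two searches in parallel. The first enumerates candidate witnesses and accepts when it finds one. The second tries $T=1,2,\dots$ and rejects when there is no $T$-solution. By Lemma 1, each such test amounts to finitely many linear feasibility problems. Exactly one of the two searches halts. ∎

## 6 Complexity

In this section we bound the cost of recognizing locally-bounded programs in two cases. The first covers all linear programs, and follows the usual iterative synthesis of lexicographic ranking functions (Alias et al. 2010).

**Theorem 5.** *For programs in which every relevant rule $r$ has $|srbody(r)|\le1$, checking local boundedness is in PTIME.*

*Proof.* Consider one non-trivial SCC, and reject if some clause is empty. Otherwise write the clause of rule $r$ as $\alpha\cdot(c_r+M_rx)\ge0$. By Lemma 1 and Farkas' lemma, the system is not locally solvable iff some finite non-negative combination $w$ of vectors $c_r+M_rx$, with $x\in\mathbb N_0^m$, satisfies $w\le0$ and $w\ne0$.

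These combinations are exactly the vectors
$$w=\sum_r(\lambda_rc_r+M_r\mu_r),\qquad\lambda_r\ge0,\quad\mu_r\ge0,$$
subject to the side condition that $\lambda_r=0$ implies $\mu_r=0$.

Let $K$ be the cone of all $(\lambda,\mu)\ge0$ with $w\le0$. Whenever some $\lambda_r$ vanishes on all of $K$, add the equation $\mu_r=0$ to $K$. This loses no point satisfying the side condition, and is done at most once per rule. At the end, a relative interior point of $K$ satisfies the side condition, and has $w\ne0$ if any point of $K$ does. All the required tests are linear programming problems. ∎

The second case is that of rules with at most one variable, where instance-boundedness is already undecidable. Here a single explicit value of $T$ suffices.

We use the following case of quantifier elimination (Basu et al. 2006, Theorem 14.16). Let $\Phi(t)$ be a formula $\exists\alpha\in\mathbb R^k\,\forall x\in\mathbb R\ \psi(\alpha,x,t)$, where $\psi$ is quantifier-free and its polynomials have degree at most 2 and integer coefficients of absolute value at most $h\ge2$. Then $\Phi$ has a quantifier-free equivalent whose coefficients have $2^{O(k)}\log h$ bits. By Cauchy's bound on roots, there is thus an integer constant $\kappa\ge1$ such that, for $n\ge k$,
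$$\text{the truth value of }\Phi(t)\text{ is constant for }t\ge h^{C},\quad\text{where }C=2^{\kappa n}. \tag{5}$$

**Lemma 7.** *Let $\Sigma$ be a system whose clauses have one variable. Let $n\ge2$ bound the numbers of weights, clauses and disjuncts, and the absolute values of the coefficients. Put $C=2^{\kappa n}$ and $T^*=n^{C^{n+1}}$. If $\Sigma$ has a $T^*$-solution, then it is locally solvable.*

*Proof.* Fix a $T^*$-solution. For each clause $c$, the reals $x\in[0,T^*]$ at which $c$ fails form a possibly empty interval without integers. This interval is contained in $(z_c-1,z_c)$ for some $z_c\in\mathbb N$.

Put $h_i=n^{C^i}$. One of the $n+1$ intervals $(h_i,h_{i+1}]$ with $0\le i\le n$ contains no $z_c$. Fix such an $i$, and call $c$ *small* if $z_c\le h_i$. Let $\Phi(t)$ state that there is a positive real vector $\alpha$ such that, for all real $x\in[0,t]$,

- every small clause $c$ holds at $x$ unless $z_c-1<x<z_c$, and
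- every other clause holds at $x$.

This formula has degree at most 2 and coefficients bounded by $h_i$. Clauses that are not small satisfy $z_c-1\ge h_{i+1}$, so the fixed $T^*$-solution makes $\Phi(h_{i+1})$ true. Since $h_{i+1}=h_i^C$, (5) shows that $\Phi(t)$ holds for all larger $t$. The excepted intervals contain no integers, so Lemma 1 gives a $T$-solution for every $T$. ∎

For the lower bound we use a result of Cantone (2026, Proposition 12 and Section 6.3); see also Barros et al. (2026). An instance of a NEXPTIME-complete problem can be translated in polynomial time into a number $\ell$, in unary, and a system of linear constraints and products $c=ab$ over $\mathbb N_0$. Positive instances yield a solution bounded by $2^{2^\ell}$, and negative instances yield no solution.

We may assume that this is an arithmetic system. To obtain one, shift the unknowns by one, add slack unknowns, build constants by doubling, and name intermediate results. This increases $\ell$ only polynomially.

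**Theorem 6.** *For programs with at most one variable per rule, checking local boundedness is NEXPTIME-complete. Hardness holds with one predicate symbol and at most two body atoms per rule.*

*Proof.* *Membership.* By Lemma 7, it suffices to check that the system of each non-trivial SCC has a $T^*$-solution. The number $T^*$ has $2^{O(n^2)}$ bits.

If a $T^*$-solution exists, the polyhedron in the proof of Lemma 1 has a vertex, and its defining inequalities have coefficients bounded by $n(T^*+1)$. By Cramer's rule, there is then a $T^*$-solution with $2^{O(n^2)}$ bits. Guess it. For each clause, compute the interval on which the clause fails, and check that it contains no integer of $[0,T^*]$. This takes time polynomial in the number of bits.

*Hardness.* Take $\mathcal E$ and $\ell$ as above. Let $\mathcal E'$ extend $\mathcal E$ by fresh unknowns $b_0,\dots,b_\ell$ and the equations $b_0=2$ and $b_t\,b_t=b_{t+1}$ for $t<\ell$. Let $\Sigma$ consist of $\Sigma_{\mathcal E'}$ and the clauses $y_i\le b_\ell$ for all unknowns $y_i$ of $\mathcal E$. Put $T=2^{2^\ell}$.

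If $\mathcal E$ has a solution bounded by $T$, then $\Sigma$ has a solution by Lemma 3(a), and so is locally solvable.

Conversely, take a $T$-solution of $\Sigma$. Its ratios satisfy $b_0=2$. If $b_t=2^{2^t}$ and $t<\ell$, then the instances $z=b_t$ of (2) give $b_{t+1}=b_t^2$. Hence $b_\ell=T$, and all ratios are at most $T$. By Lemma 3(b), $\mathcal E$ is solvable.

Finally, Lemma 2 turns $\Sigma$ into a program of the required form in polynomial time. ∎

## 7 Related Work

Weighted argument sizes were used for top-down termination by Sohn and Van Gelder (1991). In the bottom-up setting, the closest work is that of Calautti et al. (2016), whose framework we adopt. Calautti et al. (2015) refine the analysis of atom sizes in a different direction, identifying individual arguments that stay finite. Locally-bounded programs do not subsume the argument-based criteria. For instance, the argument-restricted program {`p(f(X)) ← q(X)`, `q(Y) ← p(f(Y))`} of Calautti et al. (2016) violates its first clause at $x=0$ for all weights.

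Lexicographic linear ranking functions are well studied for imperative programs (Alias et al. 2010; Ben-Amram and Genaim 2014), and the behaviour of Example 2 is familiar from that setting. There, a state is compared with a single predecessor. Here, a head may be compared with any of several body atoms. It is this disjunction that produces undecidability and forces irrational certificates.

In term rewriting, Mitterwallner et al. (2024) prove that the existence of a linear termination interpretation is undecidable. In their setting, products of unknown coefficients arise from nested function symbols. In ours, every instance is a disjunction of inequalities that are linear in the weights, and multiplication arises only from quantifying over instances.

Our decision procedure combines the representation of term orders (Robbiano 1985) with the geometry of lattice-free convex sets (Lenstra 1983; Kannan and Lovász 1988). Draisma et al. (2026) obtain decidability results for preorders on commutative monoids subject to finitely many comparisons, whereas each of our clauses stands for infinitely many. Averkov and Schymura (2020) study real unknown coefficients under universal integer quantifiers, in connection with relaxation complexity. They also use lattice-free sets, and they handle a single integer variable by an interval argument related to the first step of Lemma 7.

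## 8 Conclusions

Choosing the bounding atom separately for each ground instance makes the rule-bounded test undecidable. Choosing the weights separately for each finite set of instances as well makes it decidable again, and preserves termination.

Two questions remain. The first is the exact complexity of local boundedness for unrestricted programs, where we have shown NEXPTIME-hardness and decidability. The second concerns instance-bounded programs in which the bounding atom need not contain all head variables. Example 4 shows that the local relaxation is unsound for them, and we do not know whether they lie in some other decidable class of terminating programs.
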